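# Online Multidimensional Minimization Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online minimization knapsack problem with $d$ covering constraints in the *removable* model. Items with a cost and a $d$-dimensional size arrive one at a time. The items kept must cover every coordinate whenever the input so far does, and a discarded item is lost for good. Han and Makino gave a constant competitive ratio for $d=1$, and Emek and Rosén noted the ratio $\Theta(\sqrt d)$ for sizes in $\{0,1\}$. We determine the order of the competitive ratio for the common generalization of these two problems.

- (i) For arbitrary real sizes, we prove that every algorithm, deterministic or randomized, has competitive ratio $\Omega(d)$. Hence the optimal ratio is $\Theta(d)$, and covering each coordinate separately is optimal up to a constant factor.
- (ii) If every nonzero size is at least $1/\Delta$ times the demand, for a known $\Delta$, we give a deterministic $O(\sqrt{d\log 2\Delta}\,\log 2d)$-competitive algorithm. This is optimal up to a polylogarithmic factor when $\Delta$ is polynomial in $d$.
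- (iii) For inputs whose length in bits is polynomial in $d$, we prove a lower bound $\Omega(d^{5/8}/\log d)$ for randomized algorithms.

## 1 Introduction

The minimization knapsack problem (Min-Knapsack) asks for a cheapest set of items whose total size meets a demand. With $d$ demands instead of one, it becomes the general 0-1 covering integer program with $d$ rows, which we call $d$-Min-Knapsack. It contains weighted set cover and set multicover.

This paper concerns the online version in which the items, that is, the columns of the program, arrive over time. The algorithm may discard items, but it cannot get them back, and it pays for everything it holds. An item that is useless now may belong to a much cheaper solution later. The algorithm therefore needs a reserve of spare items, and the question is how expensive this reserve must be. Han and Makino [7] showed that for one constraint a constant factor is enough. We ask whether several constraints can share a reserve.

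**Related work:** The removable model was introduced for the maximization knapsack problem by Iwama and Taketomi [9]. Iwama and Zhang [10] showed that for general profits no deterministic algorithm has a bounded ratio. Chan et al. [4] studied packing with removal in several dimensions, and Han et al. [8] studied packing with a buffer of spare items.

For Min-Knapsack, Han and Makino [7] gave an 8-competitive deterministic algorithm, a $2e$-competitive randomized algorithm, and a deterministic lower bound 2. For set cover with $d$ elements, Emek and Rosén [5] gave a one-pass semi-streaming $O(\sqrt d)$-approximation algorithm and a matching lower bound. They also remark that both bounds carry over to the online model with removal. Assadi, Khanna and Li [2] determined the space needed for one-pass set cover, and showed how to estimate the optimal value of a covering integer program whose columns arrive in a stream. Most other work on online covering, such as [1, 3, 6], treats a different model, in which the rows arrive and purchases are irrevocable. We know of no earlier lower bound above $\Omega(\sqrt d)$ for our problem.

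**Our results:** Running the algorithm of [7] on each coordinate gives ratio $8d$. This looks wasteful, since it never prefers an item that serves many coordinates. Moreover, general sizes cost only a constant factor in one dimension, and $d$ dimensions cost only $\sqrt d$ for set cover. Our main result (Theorem 3) is that this simple algorithm is nevertheless optimal up to a constant factor, even among randomized algorithms against an oblivious adversary.

The proof starts from a device used in streaming lower bounds for set cover [2, 5]: one useful item is hidden among many random ones, so that the algorithm is left with items that only partly overlap it. For set cover, the resulting loss cannot exceed $O(\sqrt d)$. We show that general sizes let the adversary apply the device recursively. At each level the useful part of a typical held item shrinks by a constant factor, while the hidden item remains useful in a constant fraction of all coordinates. In the end, a unit of cost buys the algorithm only a constant number of coordinates.

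This construction uses exponentially many items and extremely small sizes. Small sizes are unavoidable. If the nonzero sizes are at least $1/\Delta$ times the demand, then Theorem 2 gives ratio $O(\sqrt{d\log 2\Delta}\,\log 2d)$. This applies to every covering program with integer data and demands at most $\Delta$, including set multicover. On the other hand, numbers with polynomially many bits already separate the problem from set cover (Theorem 4). For such inputs we do not determine the exponent, which lies between $5/8$ and $1$.

Table 1: Competitive ratios in the removable model. Bold entries are the new bounds.

| inputs | lower bound | upper bound |
|---|---|---|
| $d=1$, deterministic | 2 [7] | 8 [7] |
| sizes in $\{0,1\}$ | $\Omega(\sqrt d)$ [5] | $O(\sqrt d)$ [5] |
| nonzero sizes $\ge 1/\Delta$ | $\Omega(\sqrt d)$ [5] | $\boldsymbol{O(\sqrt{d\log 2\Delta}\,\log 2d)}$ |
| polynomial length | $\boldsymbol{\Omega(d^{5/8}/\log d)}$ | $8d$, from [7] |
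| general case | $\boldsymbol{\Omega(d)}$ | $8d$, from [7] |

Section 2 defines the problem, and Section 3 presents the algorithms. Section 4 proves the linear lower bound and can be read independently of Section 3. Section 5 treats inputs of polynomial length.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ and $x^+=\max\{x,0\}$. Logarithms have base 2. All demands are scaled to 1.

> **Problem $d$-Min-Knapsack**
>
> Input: A set $D$ of items, where item $u$ has a cost $c(u)\ge0$ and sizes $s_1(u),\dots,s_d(u)\in[0,1]$.
>
> Output: A set $F\subseteq D$ of minimum cost $c(F)$ such that $s_i(F)\ge1$ for all $i\in[d]$.

Here $c(F)$ and $s_i(F)$ are sums over $F$. A set satisfying all $d$ constraints is *feasible*, and an item of cost 0 is *free*. An input is *$\Delta$-bounded* if all its nonzero sizes are at least $1/\Delta$.

In the online problem, item $u_t$ is revealed in round $t$. The algorithm then chooses the content of its knapsack, $F(t)\subseteq F(t-1)\cup\{u_t\}$, where $F(0)=\emptyset$. Let $D(t)=\{u_1,\dots,u_t\}$, and let $OPT(t)$ be the optimal cost for $D(t)$. The algorithm is *$R$-competitive* if, for every input and every $t$ for which $D(t)$ is feasible, $F(t)$ is feasible with probability 1 and
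$$E[c(F(t))]\le R\cdot OPT(t).$$
The input is fixed independently of the random bits of the algorithm. Our lower bounds allow the algorithm unlimited computation and full knowledge of the items it has discarded.

The following bound is of the kind noted in [5]. We include a short proof.

**Lemma 1** *Every algorithm has competitive ratio at least $\sqrt d/2$, even on 1-bounded inputs.*

*Proof.* Let the ratio be $R$. Give the all-one vector at cost $\sqrt d$, and then the $d$ unit vectors at cost 1 each. Suppose that the $i$th unit vector is the least likely to be held now, and let $\pi$ be this probability. Then $d\pi\le R\sqrt d$.

Next give a free item that covers every coordinate except $i$. The optimal cost becomes 1, so $(1-\pi)\sqrt d\le R$. The two inequalities give $2R\ge\sqrt d$. $\square$

## 3 Algorithms

### 3.1 A simple deterministic algorithm

We use one result of Han and Makino [7, Theorem 2]: for $d=1$ there is a deterministic 8-competitive algorithm. Algorithm A runs $d$ copies of it. Copy $i$ receives each item $u$ with $s_i(u)>0$, with size $s_i(u)$ and cost $c(u)$. An item stays in the knapsack as long as some copy holds it.

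**Theorem 1** *Algorithm A is $8d$-competitive.*

*Proof.* If $D(t)$ is feasible, the optimal cost for coordinate $i$ alone is at most $OPT(t)$. So copy $i$ covers coordinate $i$ at cost at most $8\,OPT(t)$. $\square$

### 3.2 An improved deterministic algorithm for bounded inputs

In this subsection the input is $\Delta$-bounded. Let $\Lambda=\lceil\log\Delta\rceil+1$ and $\tau=2^g$, where the integer $g\ge1$ is chosen later.

As in [7], we keep the densest items for each guess of the optimal cost. To make the coordinates share items, we adapt the notion of effectiveness from [5]: an item wanted by few coordinates is offered to them only at an inflated price.

The algorithm keeps the set $Z$ of all free items seen so far. It also keeps a list $P(i,\beta)$ for each coordinate $i$ and each *scale* $\beta\in\{2^j: j\in\mathbb Z\}$. An entry of this list is a non-free item $u$ with a *charge* $w\ge c(u)$, and its *density* is $s_i(u)/w$. We use the following terms.

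- The list is *full* if its total charge is at least $2\beta$.
- Its *threshold* $\theta$ is its lowest density if it is full, and 0 otherwise.
- It is *complete* if $s_i(P(i,\beta))+s_i(Z)\ge1$.

Initially all lists are empty and *open*. An open list *wants $u$ at charge $w$* if
$$w\le\beta\quad\text{and}\quad s_i(u)>2\theta w .$$
A closed list wants nothing and is never reopened.

> **Algorithm B, round $t$**
>
> 1. If $u_t$ is free, add it to $Z$. Otherwise do the following for each scale $\beta$.
>    - 1.1 For $a=0,\dots,g$, let $N_a$ be the set of $i$ such that $P(i,\beta)$ wants $u_t$ at charge $2^ac(u_t)$.
>    - 1.2 Let $a$ be the smallest index with $|N_a|\ge\tau/2^a$. If there is none, let $a=g$ (then $N_a=\emptyset$).
>    - 1.3 For each $i\in N_a$, add $u_t$ to $P(i,\beta)$ with charge $2^ac(u_t)$. Then repeatedly delete an entry of lowest density, as long as the deletion leaves the list full.
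> 2. Determine which lists are complete. Close $P(i,\beta)$ if $P(i,\beta')$ is complete for some $\beta'\le\beta$. Also empty it if this holds for some $\beta'<\beta$.
> 3. Let $F(t)$ consist of $Z$ and the items in the lists.

Only finitely many scales need to be stored. Lists at scales below the smallest positive cost are empty, and the open lists are the same at all scales above $\tau c(D(t))$.

A full list stays full while it is open, and a new entry has density above the threshold. Hence the threshold of an open list never decreases, and every entry deleted from it has density at most the current threshold. Since each charge is at most $\beta$, every list has total charge less than $3\beta$ after Step 1.3.

**Lemma 2** *The entries ever added to a list $P(i,\beta)$ have total charge at most $3\Lambda\beta$.*

*Proof.* Every entry has density at least $1/(\Delta\beta)$. Starting from this value, divide the densities into $\Lambda-1$ consecutive classes of the form $[y,2y)$ and a last class $[y,\infty)$. The last class has $y\ge1/\beta$.

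Consider a class with lower end $y$, and the round in which the charge added from it first reaches $2\beta$. After Step 1.3 the list is full, and we claim that $\theta\ge y$. Otherwise no entry of the class has been deleted. The list would then remain full without an entry of lowest density, contrary to Step 1.3.

If the class is $[y,2y)$, the list never wants an entry of this class again. If it is the last class, the list has size at least $2\beta\theta\ge2$ and is closed in Step 2. So each class contributes less than $3\beta$. $\square$

For the rest of this section, fix $t$ with $D(t)$ feasible and write $OPT=OPT(t)$. Let $n(\beta)$ be the number of lists at scale $\beta$ that are open after round $t$.

**Lemma 3** *If $\beta\ge2\,OPT$ and $n(\beta)>0$, then $n(\beta)<2g\tau\,OPT/\beta$.*

*Proof.* Let $O$ be the set of non-free items of an optimal solution. For $u\in O$, let $N_0(u)\supseteq\dots\supseteq N_g(u)$ and $a(u)$ be the sets and the index computed at scale $\beta$ when $u$ arrived. Define
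$$a_i(u)=|\{b<a(u): i\in N_b(u)\}|,\qquad w_i(u)=2^{a_i(u)}c(u).$$
If $i\in N_{a(u)}(u)$, then $u$ was added to $P(i,\beta)$ with charge $w_i(u)$. Otherwise the list did not want $u$ at charge $w_i(u)$. By the minimality of $a(u)$,
$$\sum_{i\in[d]}\bigl(w_i(u)-c(u)\bigr)=\sum_{b<a(u)}|N_b(u)|\,2^bc(u)\le g\tau\,c(u).\tag{1}$$

We claim that $\sum_{u\in O}w_i(u)>\beta$ whenever $P=P(i,\beta)$ is open. Suppose not, and let $\theta$ be the current threshold of $P$. Each $u\in O\setminus P$ was either deleted from $P$, or was not wanted at a charge $w_i(u)\le\beta$. In both cases $s_i(u)\le2\theta w_i(u)$. With $x=\sum_{u\in O\cap P}w_i(u)$, we obtain
$$s_i(O\setminus P)\le2\theta(\beta-x)\le\theta(2\beta-x)\le s_i(P\setminus O).$$
The last inequality holds because either $P$ is full or $\theta=0$. Thus $s_i(P)\ge s_i(O)\ge1-s_i(Z)$. So $P$ is complete and has been closed, a contradiction.

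By the claim, each open list satisfies $\sum_{u\in O}(w_i(u)-c(u))>\beta-OPT\ge\beta/2$. Summing (1) over $O$ gives $n(\beta)\beta/2<g\tau\,OPT$. $\square$

**Lemma 4** *$F(t)$ is feasible, and $c(F(t))\le24\,(d\Lambda/\tau+g^2\tau)\,OPT$.*

*Proof.* Consider a coordinate $i$ with $s_i(Z)<1$. By Lemma 3 its lists at large scales are closed, so one of its lists has been complete at some time. A complete list of $i$ is nonempty, so among such lists there is always one of smallest scale. Step 2 closes this list without emptying it, and Step 1 does not change it. Hence $i$ has a complete list from then on, and $F(t)$ is feasible.

If $OPT=0$, all lists are complete and have been emptied, so the cost is 0. Assume $OPT>0$.

An item $u$ added at scale $\beta$ receives total charge at least $\tau c(u)$ over the lists of that scale. By Lemma 2, all items ever added at scale $\beta$ cost at most $3d\Lambda\beta/\tau$ in total. The scales $\beta<4\,OPT$ therefore contribute at most $24(d\Lambda/\tau)\,OPT$.

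Now let $\beta\ge4\,OPT$. If $P(i,\beta)$ is nonempty, then $P(i,\beta/2)$ is open. By Lemma 3, scale $\beta$ contributes at most
$$3\beta\cdot n(\beta/2)\le12g\tau\,OPT,$$
and it contributes nothing unless $\beta<4g\tau\,OPT$. There are at most $\lceil\log(g\tau)\rceil\le2g$ such scales. $\square$

**Theorem 2** *For every $\Delta\ge1$ there is a deterministic algorithm with competitive ratio at most $72\sqrt{d\Lambda}\,\log 2d$ on $\Delta$-bounded inputs, where $\Lambda=\lceil\log\Delta\rceil+1$.*

*Proof.* If $\Lambda\ge d$, use Algorithm A. Otherwise use Algorithm B with the smallest $g\ge1$ such that $2^g\ge\sqrt{d\Lambda}/\log 2d$. Then $g\le\log 2d$, and
$$d\Lambda/\tau\le\sqrt{d\Lambda}\,\log 2d,\qquad g^2\tau\le2\sqrt{d\Lambda}\,\log 2d.$$
The bound follows from Lemma 4. $\square$

## 4 A lower bound on the online $d$-Min-Knapsack problem

In this section we show that Algorithm A is optimal up to a constant factor. We first encode the sizes by stacks. We then construct a random sequence containing one item that is useful in many coordinates, while the items held by the algorithm are useful in few. Finally, we repeat this construction at decreasing costs.

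### 4.1 Stacks

The adversary keeps one stack for each coordinate. To present an item with *support* $Y\subseteq[d]$, it pushes the item onto stack $i$ for each $i\in Y$. Between rounds it may pop items from any stack. Let $H(u)$ be the set of coordinates whose stacks currently contain $u$. Popping does not change the size of any item. It only affects the sizes of later items.

**Lemma 5** *Suppose that an upper bound $N$ on the number of items is known. Then each item can be given sizes that depend only on the stack operations so far, lie in $(0,1)$ on its support, and are 0 elsewhere, so that the following always hold for every $i$.*

- *(i) The sizes $s_i$ of the items in stack $i$ decrease from bottom to top.*
- *(ii) The total size $s_i$ of all items popped from stack $i$ is less than the size of any item in stack $i$.*

*Proof.* We use the halving strategy familiar from online learning of thresholds [11]. An item pushed onto stack $i$ receives the *rank* $(a+b)/2$ in coordinate $i$. Here $a$ is the largest rank popped from this stack (0 if none), and $b$ is the rank of the top item (1 if the stack is empty).

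Both pushing and popping preserve two properties: ranks strictly decrease from bottom to top, and every popped rank is smaller than every rank in the stack. All ranks are multiples of $2^{-N}$ in $(0,1)$. Give rank $r$ the size $(N+1)^{2^N(r-1)}$. Sizes of distinct ranks differ by a factor of at least $N+1$, and both claims follow. $\square$

Suppose that free items reduce the remaining demand of coordinate $i$ to the size of the top item of stack $i$. Then the top item meets this demand. By (ii), every feasible set must contain an item $u$ with $i\in H(u)$.

### 4.2 A recursive construction

For an integer $\lambda\ge4$, the following procedure presents a sequence of items and declares one of them the *winner*. An execution is called a *run*, and the support of its winner is denoted by $Y$.

> **Procedure Run$(\lambda)$**
>
> 1. If $\lambda\ge d$, present one item whose support contains each coordinate independently with probability $1/32$. Declare it the winner and stop.
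> 2. Otherwise let $L=2^{3\lambda-2}$, and execute Run$(4\lambda)$ independently $L$ times in succession. Let $v_j$ be the winner of the $j$th *subrun*, and $Y_j$ its support.
> 3. Choose $J\in[L]$ uniformly at random, and declare $v_J$ the winner.
> 4. For $i\in Y_J$, pop stack $i$ until $v_J$ is on top. For $i\notin Y_J$, pop all items of this run from stack $i$.

The number of items in a run depends only on $d$ and $\lambda$. The choices of the adversary do not depend on the algorithm. The index $J$ does not affect the sizes of the items of the run, so it is independent of all decisions made by the algorithm during the run.

**Lemma 6** *Every run has the following properties.*

- *(i) $Y$ contains each coordinate independently with probability $1/32$, and it is independent of everything that precedes the run.*
- *(ii) No item older than the run is popped. At the end, the winner is on top of stack $i$ for $i\in Y$, and the other stacks are as they were before the run.*
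- *(iii) Let $u$ be an item of subrun $j$, and let $H'(u)$ be the value of $H(u)$ at the end of that subrun. At the end of the run,*
$$H(u)=\begin{cases}H'(u)\cap Y_J& \text{if } j<J,\\ H'(u)& \text{if } j=J,\\ \emptyset& \text{if } j>J.\end{cases}$$

*Proof.* We use induction on the depth of the recursion. The case of a single item is clear. Claim (i) holds because $J$ is independent of $Y_1,\dots,Y_L$.

By (ii) for the subruns, before Step 4 we have $H(u)=H'(u)$ for every item $u$ of the run, and $v_J$ lies in each stack $i\in Y_J$. In such a stack, the items above $v_J$ are exactly those that come from subruns after $J$. Also, $H'(u)\subseteq Y_J$ for every $u$ of subrun $J$. Step 4 now gives (ii) and (iii). $\square$

Define the *excess* of an execution of Run$(\lambda)$ by
$$X=\sum_u\bigl(|H(u)|-\lambda\bigr)^+ .$$
The sum is over the items of the run that the algorithm holds at the end of the run, and $H(u)$ is taken after the final pops.

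The next lemma is the main step. Its expectations are over the random choices of both the adversary and the algorithm.

**Lemma 7** *Consider an execution of Run$(\lambda)$ that starts in a fixed round. Suppose that after each of its rounds, the expected number of its items in the knapsack is at most $k$. Then $E[X]\le k\,2^{-\lambda}$.*

*Proof.* We use induction on the depth of the recursion. If $\lambda\ge d$, then $X=0$. Otherwise the subruns also satisfy the assumption, so their excesses $X_1,\dots,X_L$ satisfy $E[X_j]\le k\,2^{-4\lambda}$.

For an item $u$ of the run, let $G(u)$ consist of the $4\lambda$ smallest elements of $H'(u)$, or of all of them if there are fewer. Since $H(u)\subseteq H'(u)$,
$$\bigl(|H(u)|-\lambda\bigr)^+\le\bigl(|H'(u)|-4\lambda\bigr)^++\bigl(|G(u)\cap H(u)|-\lambda\bigr)^+.\tag{2}$$
Let $K_j$ be the set of items of the run held at the end of subrun $j$, with $K_0=\emptyset$. Let $n_j$ be the number of items of subrun $j$ in $K_L$, and let
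$$W_j=\sum_{u\in K_{j-1}}\bigl(|G(u)\cap Y_j|-\lambda\bigr)^+ .$$
A discarded item never returns, so an item of subrun $j$ that lies in $K_L$ lies in all of $K_j,\dots,K_L$. Summing (2) over $K_L$ and applying Lemma 6 (iii), we obtain
$$X\le\sum_{j=1}^LX_j+3\lambda\,n_J+W_J.\tag{3}$$

The first term has expectation at most $Lk\,2^{-4\lambda}=k\,2^{-\lambda-2}$.

For the second term, $J$ is independent of $(n_1,\dots,n_L)$, so $E[n_J]\le k/L$. Since $48\lambda\le4^\lambda$ for $\lambda\ge4$,
$$E[3\lambda\,n_J]\le12\lambda k\,2^{-3\lambda}\le k\,2^{-\lambda-2}.$$

For the third term, fix a set $G$ with $|G|\le4\lambda$. The number $(|G\cap Y_j|-\lambda)^+$ is at most the number of subsets of $G\cap Y_j$ with $\lambda+1$ elements. Hence its expectation is at most
$$\binom{4\lambda}{\lambda+1}32^{-(\lambda+1)}\le2^{4\lambda}\,2^{-5\lambda-5}=2^{-\lambda-5}.$$
The set $K_{j-1}$ and the sets $G(u)$ for $u\in K_{j-1}$ are determined before subrun $j$. By Lemma 6 (i), $Y_j$ is independent of them, and so $E[W_j]\le k\,2^{-\lambda-5}$. Since $J$ is independent of $(W_1,\dots,W_L)$, the same bound holds for $E[W_J]$.

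Taking expectations in (3) gives $E[X]\le(\frac14+\frac14+\frac1{32})\,k\,2^{-\lambda}\le k\,2^{-\lambda}$. $\square$

### 4.3 The linear lower bound

A competitive algorithm may hold many cheap items while the optimal cost is high. We therefore lower the optimal cost in small steps, so that each step supplies the bound $k$ for the next one.

**Theorem 3** *Every deterministic or randomized algorithm for the online $d$-Min-Knapsack problem with arbitrary sizes has competitive ratio at least $d/2300$. Hence the optimal competitive ratio is $\Theta(d)$.*

*Proof.* Let the algorithm be $R$-competitive. Since $R\ge1$, we may assume $d\ge4$.

The input consists of *stages* $\lambda=d,d-1,\dots,4$, in this order, and all stages use the same stacks. Stage $\lambda$ executes Run$(\lambda)$ independently $16\lambda$ times, with every item at cost $\lambda$. We call these executions the *main runs*. The total number of items depends only on $d$, so Lemma 5 supplies the sizes.

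A coordinate is *alive* after a stage if, in every stage so far, it lies in the support of the winner of some main run. By Lemma 6 (ii), the top item of its stack is then the winner of a main run of the latest stage.

Each stage ends with one free item, which is not pushed onto any stack. Its sizes are chosen so that the free items given so far have the following total size in coordinate $i$:

- $1-s_i(v)$ if $i$ is alive, where $v$ is the top item of stack $i$;
- $1$ if $i$ is not alive.

These totals never decrease from one stage to the next. Indeed, the previous top item of an alive coordinate is still in the stack, and Lemma 5 (i) applies. So the free item has sizes in $[0,1]$.

After stage $\lambda$, the free items and the winners of its $16\lambda$ main runs form a feasible set. The optimal cost is therefore at most $16\lambda^2$ from then on. In particular, the final knapsack $F$ satisfies
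$$E[c(F)]\le256R.\tag{4}$$

Throughout a stage $\lambda<d$, the optimal cost is at most $16(\lambda+1)^2$. So the expected number of held items of cost $\lambda$ is at most
$$k_\lambda=16R(\lambda+1)^2/\lambda .$$
Let $X^*$ be the sum of the excesses of all main runs. Those of stage $d$ have excess 0, so Lemma 7 gives
$$E[X^*]\le\sum_{\lambda\ge4}16\lambda\,k_\lambda\,2^{-\lambda}=256R\sum_{\lambda\ge4}\frac{(\lambda+1)^2}{2^\lambda}=256R\cdot\frac{19}{4}=1216R.\tag{5}$$

Let $T$ be the set of coordinates that are alive at the end. A given coordinate lies outside $T$ with probability at most
$$\sum_{\lambda\ge4}(31/32)^{16\lambda}\le\sum_{\lambda\ge4}e^{-\lambda/2}<0.35 .$$
Thus $E[|T|]\ge0.65\,d$.

Since $F$ is feasible, Lemma 5 (ii) shows that every $i\in T$ lies in $H(u)$ for some non-free $u\in F$. Each such $u$ was held at the end of its main run, and $H(u)$ has not changed since then. Moreover, $c(u)$ equals the parameter $\lambda$ of that run. Summing over the non-free items of $F$, we get
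$$|T|\le\sum_{u}|H(u)|\le\sum_{u}\Bigl(c(u)+\bigl(|H(u)|-c(u)\bigr)^+\Bigr)\le c(F)+X^*.$$
By (4) and (5), $0.65\,d\le1472R$, and so $R\ge d/2300$. The matching upper bound is Theorem 1. $\square$

A nearly linear loss remains even if the algorithm may hold polynomially many spare items without paying for them.

**Corollary 1** *Suppose that an algorithm never holds more than $k$ items, where $k\ge d$, and let $\lambda=\lceil\log(64k/d)\rceil$. Then there is an input with unit costs and optimal cost at most 2, on which the cheapest feasible subset of the final knapsack has expected cost at least $d/(64\lambda)$. (The cost is infinite if there is no feasible subset.)*

*Proof.* Execute Run$(\lambda)$, and let $v$ be its winner. Then give one item of size $1-s_i(v)$ in each coordinate $i$. Together with $v$, it forms a feasible set.

By Lemma 5 (ii), every feasible subset $F'$ of the final knapsack satisfies $|Y|\le\lambda|F'|+X$. We have $E[|Y|]=d/32$, and $E[X]\le d/64$ by Lemma 7. So the bound holds on average over the input, and hence for some input. $\square$

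## 5 A special case where the input has polynomial length

The sizes in Lemma 5 need a very large number of bits. In this section we use polynomially many ranks, by giving the same rank to a whole batch of items. The resulting bound is weaker than Theorem 3, but it is still polynomially larger than $\sqrt d$.

**Theorem 4** *Every deterministic or randomized algorithm has competitive ratio $\Omega(d^{5/8}/\log d)$, even on inputs with at most $d^5$ items whose costs and sizes are rational numbers of $O(d^{3/4}\log d)$ bits.*

*Proof.* Surplus coordinates can be covered by a free item, so we assume that $d=q^4$ for a large integer $q$. Let
$$\mu=\lceil\log d\rceil,\qquad R=\Bigl\lfloor\frac{q^{5/2}}{10\mu}\Bigr\rfloor,\qquad\gamma=\frac{9\mu R}{q^3},\qquad M=q^2+1,$$
and let $\sigma(r)=d^{\,6(r-qM-1)}$ for $r\in[qM]$. We assume that the algorithm is $R$-competitive and derive a contradiction.

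A *phase* with parameter $p$ consists of $d^4$ items. Each has an independent random support, which contains each coordinate independently with probability $p$. After the phase, one of its items is chosen uniformly as its winner. The input is as follows, where all sizes not specified are 0.

1. Give an item $u_0$ of cost $d$ and size 1 in every coordinate.
2. Give $q$ *coarse* phases with $p=1/q$ and item cost 1. Let $x_i$ be the first coarse phase whose winner has $i$ in its support, or $\infty$ if there is none. An item of phase $j$ has size $\sigma(jM)$ in each coordinate $i$ of its support with $x_i\ge j$.
3. Give a free item that leaves demand $\sigma(x_iM)$ in coordinate $i$ if $x_i<\infty$, and no demand otherwise.
4. Give $q^2$ *fine* phases with $p=1/q^2$ and item cost $\gamma$. Define $y_i$ for the fine phases in the same way as $x_i$. An item of phase $j$ has size $\sigma((x_i-1)M+j)$ in each coordinate $i$ of its support with $x_i<\infty$ and $y_i\ge j$.
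5. Choose $J\in[q^2]$ uniformly, and let $T=\{i: x_i<\infty,\ y_i=J\}$. Give a free item that leaves demand $\sigma((x_i-1)M+J)$ in each $i\in T$, and no demand elsewhere.

The conditions $x_i\ge j$ and $y_i\ge j$ depend only on earlier phases. So the sizes in a phase do not depend on the choice of its winner. The number of items and the lengths of the numbers are as stated.

The optimal cost is at most $d$ during Step 2. It is at most $q$ during Step 4, by the coarse winners. It is at most $\gamma$ at the end, by the winner of fine phase $J$. Hence the expected number of held coarse items during Step 2 is at most $Rd\le d^2$. The expected number of held fine items during Step 4 is at most $Rq/\gamma=d/(9\mu)$.

Call the outcome *bad* if one of the following occurs.

- (a) Some winner is held at the end of its phase.
- (b) The supports of two distinct fine items share more than $\mu$ coordinates.
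- (c) The supports of two distinct coarse items and one fine item share more than $\mu$ coordinates.

There are at most $d$ phases, so (a) has probability at most $d\cdot d^2/d^4=1/d$. Events (b) and (c) concern at most $2d^{15}$ intersections. The size of each is binomial with parameters $d$ and $1/d$, and exceeds $\mu$ with probability at most $1/\mu!=d^{-\omega(1)}$. So for large $d$, the outcome is bad with probability at most $2/d$.

Let $F$ be the final knapsack, and let $i\in T$. Consecutive values of $\sigma$ differ by the factor $d^6$. Hence the non-free items that are smaller than the remaining demand in coordinate $i$ cannot meet it even together. So $F$ contains $u_0$, or an item of coarse phase $x_i$ with $i$ in its support, or an item of fine phase $J$ with $i$ in its support. We say that such an item *serves* $i$.

Suppose that the outcome is not bad, so that $F$ contains no winner. A coarse item of $F$ serves only coordinates that lie in its own support, in that of the winner of its phase, and in that of the winner of fine phase $J$. So it serves at most $\mu$ coordinates. Similarly, an item of $F$ from fine phase $J$ serves at most $\mu$ coordinates. The item $u_0$ serves at most $d=c(u_0)$ coordinates.

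Let $n_j$ be the number of items of fine phase $j$ held at the end of Step 4. For every outcome, we have shown that
$$|T|\le\mu\,c(F)+\mu\,n_J+d\cdot\mathbf 1[\text{bad}].\tag{6}$$
The first two terms satisfy
$$\mu E[c(F)]\le\mu R\gamma\le0.09\,q^2,\qquad\mu E[n_J]\le\frac{\mu}{q^2}\cdot\frac{d}{9\mu}=\frac{q^2}{9},$$
where the second bound uses the independence of $J$ from Step 4. The third term has expectation at most 2.

On the other hand, $x_i$ and $y_i$ are independent, and each is finite with probability at least $1-1/e$. Therefore
$$E[|T|]\ge(1-1/e)^2\,d/q^2>0.39\,q^2 .$$
This contradicts (6) for large $q$. $\square$
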